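\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Tr}{\mathsf{T}}

\title{One-dimensional MPNNs are universal interpolators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amir et al.~(NeurIPS'23) and Bravo, Kozachinskiy and Rojas (2024) showed that message-passing neural networks (MPNNs) with one real number per node \emph{distinguish} the same graphs as the Weisfeiler--Leman (WL) test. Bravo et al.~then asked whether low-dimensional MPNNs are nevertheless unable to \emph{fit} some data sets. Distinguishing power does not decide this: a sigmoid perceptron of width one distinguishes all real numbers, but computes only monotone functions.

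We prove that, for every non-polynomial analytic activation function, one-dimensional MPNNs exactly fit all node targets on unlabeled graphs that are constant on WL classes. For a data set with $N$ nodes, $O(N^3)$ layers suffice. No layer has a second neuron, and there are no residual connections and no readout network.

For targets attached to $m$ connected graphs with at most $n$ nodes each, and for the usual analytic activation functions, $O(m+n^2)$ layers suffice. This is optimal up to a constant factor when $m\ge n^2$. The graph-level result extends to node-labeled graphs with polynomial depth, under a hypothesis that cannot be dropped, and to higher-order MPNNs.
\end{abstract}

\section{Introduction}

Message-passing neural networks (MPNNs) are the basic architecture for learning on graphs. Every node holds a feature vector. A layer combines this vector linearly with the sum of the vectors at the neighbors, and applies an activation function. The dimension of the vectors is one of the first things a designer has to choose.

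The standard measure of the expressive power of MPNNs is the Weisfeiler--Leman (WL) test. No MPNN separates nodes that this test does not separate, and suitable MPNNs match it~\cite{morris19,xu}. The dimension needed for this was reduced from linear in the number of nodes~\cite{morris19} to logarithmic~\cite{aamand}. For non-polynomial analytic activation functions, Amir et al.~\cite{amir} reduced it to one, and Bravo, Kozachinskiy and Rojas~\cite{bravo} found a short proof of this fact.

Is dimension then irrelevant to the ability to fit data? This is the closing question of~\cite{bravo}. In the experiments of~\cite{morris23}, low-dimensional MPNNs generalize well, but on some data sets their accuracy is poor. Bravo et al.~consider the hypothesis that such data sets cannot be fitted in low dimension at all, and take their theorem as an indication against it.

However, giving different values to different nodes is much easier than giving them \emph{prescribed} values. The known passages from separation to approximation~\cite{chen,azizian} run many networks in parallel, or append a multilayer perceptron. In dimension one neither is possible. An appended perceptron would have width one, so with the sigmoid it could not even exchange two of three values. Moreover, the single number at a node must both remember what has been learned about the graph and accumulate the answer. In this paper we show that one number is enough for both tasks, and that the price in depth is polynomial.

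\paragraph{Key contributions.}
Our layers have a bias, as in~\cite{amir}. The output at a node is an affine function of its last feature, and the output on a graph is the sum of the outputs at its nodes. We regard a data set as the disjoint union of its graphs.

\begin{enumerate}
\item Our main result determines what one-dimensional MPNNs compute on unlabeled graphs.

\begin{theorem}\label{thm_main}
Let $\ba\colon\R\to\R$ be analytic and non-polynomial, and let $G=\langle V,E\rangle$ be an unlabeled graph with $N$ nodes. A function $y\colon V\to\R$ is the output of a one-dimensional MPNN with activation function $\ba$ if and only if it is constant on the WL classes of $G$. In this case $O(N^3)$ layers suffice.
\end{theorem}

Take for $G$ the union of all graphs with at most $n$ nodes. It follows that on unlabeled graphs of bounded size, every MPNN, whatever its dimension and activation function, is exactly equal to a one-dimensional one.

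\item For targets attached to graphs we allow node labels, and we obtain a sharp bound on the depth. Call a graph \emph{monochromatic} if all its nodes have the same label. Call targets $y_1,\ldots,y_m$ for connected graphs with node sets $V_1,\ldots,V_m$ \emph{consistent} if $y_i/|V_i|=y_j/|V_j|$ whenever some WL class meets both $V_i$ and $V_j$. The outputs of every MPNN are consistent (Proposition~\ref{wl}).

\begin{theorem}\label{thm_graph}
Let $\ba$ be analytic and non-polynomial, with $\inf|\ba'|=0$. Let $G_1,\ldots,G_m$ be connected node-labeled graphs with at most $n$ nodes each. Assume that any two of them that are monochromatic and regular of the same degree carry the same label. Then all consistent targets are fitted exactly by a one-dimensional MPNN with activation function $\ba$ and $O(m^3n^2)$ layers.

If every regular graph in the list is monochromatic, in particular if the graphs are unlabeled, then $O(m+n^2)$ layers suffice.
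\end{theorem}

The condition on $\ba'$ holds for the logistic function, $\tanh$, $\arctan$, softplus, GELU, SiLU, $\sin$ and $\exp$. We show that $\Omega(m)$ layers are necessary, and that neither theorem holds for arbitrary labeled graphs. For the logistic function, both theorems hold for layers without bias, which are exactly the layers of~\cite{bravo}.
\end{enumerate}

\paragraph*{Our technique.}
We treat the list of all features as a point of $\R^V$, which the layers must steer to the target. Control theory gives short steering sequences when every move can be undone. Here it is not clear how to undo a layer. An approximate inverse is of little help, because its error can be far larger than the effect that separates two nodes after many WL iterations.

We therefore build non-linear moves that do have exact inverses. They are shears: they change the component of the point in one eigenspace of the adjacency matrix by a polynomial in the other components. A scheme similar to Horner's rule gives a shear of degree $j$ with a number of layers linear in $j$. We then prove that the Lie brackets of shears of degree at most $N$ produce all directions allowed by the WL test, however many iterations the test needs. For Theorem~\ref{thm_graph} we split each irregular graph into two sets of nodes. One set remembers which graph it is, and the other accumulates the answer.

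\paragraph*{Extensions and related work.}
In Section~\ref{sec:higher} we obtain an interpolation theorem for the one-dimensional $k$-order MPNNs of~\cite{bravo}.

The earlier results on one-dimensional MPNNs that we know of concern separation. Besides~\cite{amir,bravo}, Khalife and Basu~\cite{khalife} treat trees of depth two, and Kojelis and Lutz~\cite{kojelis} obtain rational weights under Schanuel's conjecture. Yehudai et al.~\cite{yehudai} fit arbitrary functions of WL labels, with a width that grows with the data. With three channels, approximate fitting follows from separation together with the narrow perceptrons of Kidger and Lyons~\cite{kidger}.

The closest result on narrow equivariant networks is due to Li, Lin and Shen~\cite{li}. They prove $L^p$-universality of ReLU convolutional networks on a periodic grid, using either residual connections or two channels. They also show that one channel without residual connections fails in their setting.

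Several of our tools are borrowed. Lie brackets were applied to interpolation by continuous-depth networks in~\cite{cuchiero}, and the rank argument in Section~\ref{sec:proof} is Krener's~\cite{krener}. Extracting monomials from an activation function by rescaling is classical~\cite{leshno,kidger}. Shears are known in machine learning as additive coupling layers~\cite{dinh}. Adding a quantity to a register in order to remove it later is an idea of Ben-Or and Cleve~\cite{benor}. The halving of degrees in Lemma~\ref{means} is modeled on preconditioned polynomial evaluation~\cite{paterson}.

\section{Preliminaries}

Graphs are finite, simple and undirected. A node-labeled graph is a triple $G=\langle V,E,\ell\rangle$ with $\ell\colon V\to L$. It is unlabeled if $|L|=1$. We write $u\sim v$ for adjacency, $N=|V|$, and $A$ for the adjacency matrix. Products of vectors in $\R^V$, and real functions applied to them, are understood coordinate-wise. We denote the all-ones vector by $\one$, the indicator of $S\subseteq V$ by $\one_S$, and the vector of degrees by $D=A\one$. For an eigenvalue $\lambda$ of $A$, let $\Pi_\lambda$ be the orthogonal projection onto its eigenspace. These projections are polynomials in $A$, and their sum is $I$.

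\paragraph*{Weisfeiler--Leman test.}
Put $\phi^{(0)}=\ell$. Let $\phi^{(t+1)}(v)$ be the pair formed by $\phi^{(t)}(v)$ and the multiset of $\phi^{(t)}(u)$ over $u\sim v$. Two nodes are in the same \emph{WL class} if they agree under every $\phi^{(t)}$. The partition given by $\phi^{(t)}$ stops changing after fewer than $N$ iterations. A partition is \emph{equitable} if nodes in the same part have equally many neighbors in each part. It is standard that the WL classes form the coarsest equitable partition that refines the partition by labels. Let $\cW\subseteq\R^V$ be the space of vectors that are constant on WL classes.

\begin{proposition}\label{wl}
(a) For an unlabeled graph, $\cW$ is the smallest subspace that contains $\one$ and is closed under products and under $A$.

(b) If two connected components of a node-labeled graph meet a common WL class, then every vector in $\cW$ has the same mean on both.
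\end{proposition}
\begin{proof}
(a) A subspace that contains $\one$ and is closed under products consists of all vectors that are constant on the parts of some partition. It is closed under $A$ exactly when this partition is equitable.

(b) Let $d_{CC'}$ be the number of neighbors that a node of the class $C$ has in the class $C'$. By connectivity, the two components meet the same classes. For either component $H$ we have $|C\cap H|\,d_{CC'}=|C'\cap H|\,d_{C'C}$. By connectivity again, these equations determine the proportions of the classes in $H$.
\end{proof}

\paragraph{MPNNs.}
A $d$-dimensional MPNN $\cN$ with $T$ layers starts from $f^{(0)}(v)=\mathbf{e}(\ell(v))$, where $\mathbf{e}\colon L\to\R^d$ encodes the labels. It computes
\[
f^{(t)}(v)=\ba\Bigl(W_1^{(t)}f^{(t-1)}(v)+W_2^{(t)}\sum_{u\sim v}f^{(t-1)}(u)+b^{(t)}\Bigr),\qquad t=1,\ldots,T.
\]
Its outputs are $\cN(G,v)=\langle w,f^{(T)}(v)\rangle+w_0$ and $\cN(G)=\sum_v\cN(G,v)$. For $d=1$, a layer is a map
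\[
x\mapsto\ba(\alpha x+\beta Ax+b\one),\qquad x\in\R^V,
\]
with three real parameters. Such maps preserve $\cW$. For the same reason, the vector of node outputs of any MPNN lies in $\cW$.

In Section~\ref{sec:graph} we use the following result.

\begin{proposition}[{\cite[Lemma 3.2]{bravo}}]\label{separation}
Let $\ba$ be analytic and non-polynomial. For every node-labeled graph and every $T$, some one-dimensional MPNN with $T$ layers satisfies $f^{(T)}(u)=f^{(T)}(v)\iff\phi^{(T)}(u)=\phi^{(T)}(v)$ for all nodes $u,v$.
\end{proposition}

\paragraph{Non-polynomial analytic activation functions.}
From now on $\ba$ is analytic and non-polynomial. Each of its derivatives has at most countably many zeros, so we can fix $\xi\in\R$ with $\ba^{(j)}(\xi)\ne0$ for all $j\ge0$. Define
\[
g(z)=\frac{\ba(\xi+z)-\ba(\xi)}{\ba'(\xi)},\qquad g_\varepsilon(z)=\frac{g(\varepsilon z)}{\varepsilon}\quad(\varepsilon\neq0).
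\]
For bounded $z$ and small $\varepsilon$ we have
\[
g_\varepsilon(z)=\sum_{j\ge1}\kappa_j\varepsilon^{j-1}z^j,\qquad \kappa_1=1,\qquad \kappa_j\ne0\text{ for all }j.
\]
In particular, $g_\varepsilon(0)=0$, and $g_\varepsilon'=1+O(\varepsilon)$ on bounded intervals. The next fact is a variant of~\cite[Lemma 3.3]{bravo}.

\begin{proposition}\label{indep}
Let $z_1,\ldots,z_s$ be distinct non-zero reals, and let $\nu\in\R^s$ be non-zero. Then $\sum_l\nu_lg_\varepsilon(z_l)\ne0$ for all sufficiently small $\varepsilon\ne0$.
\end{proposition}
\begin{proof}
The sum is a power series in $\varepsilon$ with coefficients $\kappa_j\sum_l\nu_lz_l^j$. By the Vandermonde determinant, they do not all vanish.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

We have seen that outputs lie in $\cW$, so it remains to prove the following.

\begin{theorem}[The remaining direction of Theorem~\ref{thm_main}]\label{thm_main2}
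For an unlabeled graph with $N$ nodes, every $y\in\cW$ is the vector of node outputs of a one-dimensional MPNN with activation function $\ba$ and $O(N^3)$ layers.
\end{theorem}

We will pass to limits of networks of a fixed depth, and recover exactness at the end from Brouwer's theorem. For this, the weights must depend continuously on the target. Let $\Theta$ be a closed ball in a Euclidean space. A \emph{scalar} is a continuous function $\Theta\to\R$, and a \emph{map} is a continuous function $\Phi\colon\Theta\times\R^V\to\R^V$. We usually omit the argument $\theta\in\Theta$, and we compose maps for each $\theta$ separately. Limits and error estimates are uniform for $\theta\in\Theta$ and for $x$ in any bounded set. The constants in our bounds on the number of layers are absolute.

A \emph{block of length $k\ge0$} is a composition of $k$ layers, followed by $x\mapsto wx+w_0\one$. All its parameters are scalars, and its first layer, if there is one, must have $\beta=0$. Thanks to this condition, the first layer can absorb the final affine function of a preceding block. So a composition of blocks is a block, and the lengths add.

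A map has \emph{cost at most $k$} if it is a limit of blocks of length at most $k$. Locally uniform convergence is metrizable, and composition is continuous with respect to it. This gives two rules, which we use throughout:
\begin{itemize}
\item the cost of a composition is at most the sum of the costs;
\item a limit of maps of cost at most $k$ has cost at most $k$.
\end{itemize}
Write $\Tr_b(x)=x+b$. Multiplication by a scalar $t$ and the translation $\Tr_{t\one}$ have cost $0$. If the scalar $\varepsilon$ is nowhere zero, then $g_\varepsilon$ has cost at most $1$.

\begin{lemma}\label{exact}
Let $x^0$ be the feature vector of a one-dimensional MPNN after $T$ layers. Let $\pi\colon\R^V\to Y$ be linear, and let $\Theta$ be the unit ball around a point $y$ of the Euclidean space $Y$. Suppose that a map $\Phi$ of cost at most $k$ satisfies $\pi\Phi(\theta,x^0)=\theta$ for all $\theta\in\Theta$. Then some one-dimensional MPNN with at most $T+k$ layers has a vector of node outputs $x$ with $\pi x=y$.
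\end{lemma}
\begin{proof}
Take a block $B$ of length at most $k$ with $\|\pi B(\theta,x^0)-\theta\|<1$ on $\Theta$. The continuous function $\theta\mapsto y+\theta-\pi B(\theta,x^0)$ sends $\Theta$ into itself. At a fixed point $\theta^*$ we have $\pi B(\theta^*,x^0)=y$. Append $B(\theta^*,\cdot)$ to the given layers.
\end{proof}

Recall that the bracket of two vector fields is $[X,Y](x)=Y'(x)X(x)-X'(x)Y(x)$. The main work is in the next lemma.

\begin{lemma}\label{key}
For an unlabeled graph, there is a family $\cF$ of polynomial vector fields on $\R^V$ with the following properties.
\begin{enumerate}
\item[(i)] For $X\in\cF$, the maps $\psi^X_t(x)=x+tX(x)$ satisfy $\psi^X_s\circ\psi^X_t=\psi^X_{s+t}$.
\item[(ii)] For $X\in\cF$, every ball $\Theta$ and every scalar $t$, the map $\psi^X_t$ has cost $O(N^2)$.
\item[(iii)] The Lie algebra generated by $\cF$ contains every constant field with value in $\cW$.
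\end{enumerate}
\end{lemma}

We first derive Theorem~\ref{thm_main2} from Lemma~\ref{key}. Blocks preserve $\cW$, so by (ii) the fields in $\cF$ restrict to fields on $\cW$. Let $r=\dim\cW\le N$. We claim that for each $s\le r$ there are $X_1,\ldots,X_s\in\cF$ such that
\[
(t_1,\ldots,t_s)\mapsto\psi^{X_s}_{t_s}\circ\cdots\circ\psi^{X_1}_{t_1}(0)
\]
has rank $s$ at some point. This is trivial for $s=0$. Suppose it holds for some $s<r$. Then a small neighborhood of that point is mapped diffeomorphically onto an $s$-dimensional submanifold $M$ of $\cW$. If all fields in $\cF$ were tangent to $M$ everywhere, so would be their iterated brackets, contrary to (iii). Hence some $X_{s+1}\in\cF$ is not tangent to $M$ at the image of some $(t_1,\ldots,t_s)$. The extended function has rank $s+1$ at $(t_1,\ldots,t_s,0)$, which proves the claim.

For $s=r$, write $\Psi_t=\psi^{X_r}_{t_r}\circ\cdots\circ\psi^{X_1}_{t_1}$, and let $t^*$ be a point of rank $r$. The function $Q(t)=\Psi_{t^*}^{-1}(\Psi_t(0))$ is a diffeomorphism from a neighborhood of $t^*$ onto a neighborhood of $0$ in $\cW$. Let $\Theta$ be the unit ball around $y$ in $\cW$. Choose $\rho>0$ so small that $\rho\Theta$ lies in the latter neighborhood, and put
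\[
t(\theta)=Q^{-1}(\rho\theta),\qquad \Phi=\rho^{-1}\,\Psi_{t^*}^{-1}\circ\Psi_{t(\theta)}.
\]
Then $\Phi(\theta,0)=\theta$. By (i) and (ii), the cost of $\Phi$ is at most $2r\cdot O(N^2)=O(N^3)$. Apply Lemma~\ref{exact} with $T=0$, $x^0=0$, and the orthogonal projection $\pi$ onto $\cW$. The resulting output $x$ lies in $\cW$, so $x=\pi x=y$, as required.

\medskip

We now prove Lemma~\ref{key}, starting with linear maps. Some care is needed here, since features carry a constant offset, and $A$ turns this offset into a multiple of $D$ that no bias can remove.

\begin{lemma}\label{linear}
For all scalars $t,\alpha,\beta$, the translation $\Tr_{tD}$ has cost at most $2$, and $\alpha I+\beta A$ has cost at most $4$. For all scalars $p_\lambda$, the cost of $\sum_\lambda p_\lambda\Pi_\lambda$ is at most four times the number of distinct eigenvalues of $A$.
\end{lemma}
\begin{proof}
Put $\kappa_0=\ba(\xi)/\ba'(\xi)\neq0$. A first layer produces $\ba(\xi\one+\varepsilon x)$, which is a non-zero multiple of $g_\varepsilon(x)+(\kappa_0/\varepsilon)\one$. With a second layer and the final affine function, we can therefore compute $g_\eta$ of the vector
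\begin{equation}\label{twolayers}
(\alpha I+\beta A)\,g_\varepsilon(x)+\frac{\beta\kappa_0}{\varepsilon}D.
\end{equation}
Letting $\eta\to0$ shows that \eqref{twolayers} has cost at most $2$. Taking $\alpha=1$, $\beta=t\varepsilon/\kappa_0$ and $\varepsilon\to0$ gives $\Tr_{tD}$. For general $\alpha,\beta$, cancel the last term of \eqref{twolayers} by such a translation, and then let $\varepsilon\to0$.

Finally, put $s_\lambda=p_\lambda/\prod_{\mu\ne\lambda}(\lambda-\mu)$, where $\mu$ runs over the distinct eigenvalues. The matrix $\delta^{-1}\prod_\mu\bigl(A+(\delta s_\mu-\mu)I\bigr)$ acts on the eigenspace of $\lambda$ as multiplication by $s_\lambda\prod_{\mu\ne\lambda}(\lambda-\mu+\delta s_\mu)$. This tends to $p_\lambda$ as $\delta\to0$.
\end{proof}

Next we define the shears. Fix an eigenvalue $\lambda$, and write $\Pi=\Pi_\lambda$ and $\Pi^\perp=I-\Pi$. The analytic function $c\mapsto\Pi^\perp g(c)$ sends $\ker\Pi$ to itself, fixes $0$, and has the identity as its derivative there. By the inverse function theorem, there is an analytic function $F$, defined near $0$ in $\ker\Pi$ and with values in the eigenspace of $\lambda$, such that
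\begin{equation}\label{graphF}
F\bigl(\Pi^\perp g(c)\bigr)=\Pi g(c)\qquad\text{for all small }c\in\ker\Pi.
\end{equation}
In other words, $g$ bends the subspace $\ker\Pi$ into the graph of $F$. Since $\Pi c=0$, the right-hand side is $O(\|c\|^2)$. So $F=\sum_{j\ge2}F_j$, where $F_j=F_{\lambda,j}$ is a homogeneous polynomial of degree $j$. We extend $F_j$ to $\R^V$ by $F_j(x)=F_j(\Pi^\perp x)$, and set
\[
\cF=\{\text{constant fields }\Pi_\lambda\one\}\ \cup\ \{F_{\lambda,j}\mid 2\le j\le N\},
\]
where $\lambda$ runs over all eigenvalues. Property (i) holds because $F_j$ depends only on $\Pi^\perp x$, while adding it to $x$ changes only $\Pi x$.

\begin{lemma}\label{shears}
Let $t_2,\ldots,t_j$ be scalars, with $t_j$ nowhere zero. The shear $x\mapsto x+\sum_{i=2}^jt_iF_i(x)$ has cost at most $(j-1)(8N+1)$.
\end{lemma}
\begin{proof}
We use induction on $j$, interpreting the case $j=1$ as the identity. Put
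\[
\eta=\varepsilon^{j-1}/t_j,\qquad \Lambda=\Pi^\perp+\eta\Pi,\qquad H=\Lambda^{-1}\circ g_\varepsilon\circ\Lambda.
\]
By Lemma~\ref{linear}, $H$ has cost at most $8N+1$. Write $x=c+z$ and $H(x)=c'+z'$, where $z=\Pi x$ and $z'=\Pi H(x)$. Let $c_\varepsilon=\Pi^\perp g_\varepsilon(c)=c+O(\varepsilon)$. Since $g'_\varepsilon=1+O(\varepsilon)$, we have $g_\varepsilon(c+\eta z)=g_\varepsilon(c)+\eta z+O(\varepsilon^j)$. Hence
\[
c'=c_\varepsilon+O(\varepsilon^j),\qquad z'=z+\eta^{-1}\Pi g_\varepsilon(c)+O(\varepsilon).
\]
Equation \eqref{graphF}, applied to $\varepsilon c$, gives
\[
\Pi g_\varepsilon(c)=\frac{F(\varepsilon c_\varepsilon)}{\varepsilon}=\sum_{i=2}^j\varepsilon^{i-1}F_i(c')+O(\varepsilon^j).
\]
Therefore
\[
z'=z+\sum_{i=2}^{j}t_j\varepsilon^{i-j}F_i(c')+O(\varepsilon).
\]
The terms that blow up have degree less than $j$, and they are functions of the \emph{new} component $c'$. So we follow $H$ by the shear with coefficients $t_i-t_j\varepsilon^{i-j}$ for $2\le i<j$. If $j\ge3$, its top coefficient is nowhere zero for small $\varepsilon$, so the induction hypothesis applies. The composition sends $x$ to $c'+z+\sum_{i=2}^jt_iF_i(c')+O(\varepsilon)$. It remains to let $\varepsilon\to0$.
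\end{proof}

Property (ii) follows. Any scalar $t$ is the sum of the nowhere-zero scalars $t+K$ and $-K$, for a large constant $K$. So for $X=F_{\lambda,j}$, the map $\psi^X_t$ is a composition of two shears from Lemma~\ref{shears}. For $X=\Pi\one$, take $\Lambda=\Pi+\delta\Pi^\perp$. Then $\Lambda\circ\Tr_{t\one}\circ\Lambda^{-1}=\Tr_{t\Lambda\one}$ has cost at most $8N$, and it tends to $\psi^X_t$ as $\delta\to0$.

\begin{proof}[Proof of property (iii)]
Let $\cU$ be the span of those eigenvectors of $A$ that belong, as constant fields, to the Lie algebra generated by $\cF$. This space is invariant under every $\Pi_\lambda$, and contains every $\Pi_\lambda\one$. We have to show that $\cW\subseteq\cU$. For vectors $c_1,\ldots,c_j$ and $J\subseteq\{1,\ldots,j\}$, write $c_J=\prod_{i\in J}c_i$, with $c_\emptyset=\one$.

\smallskip\noindent
\emph{Claim 1. Let $j\ge2$ and $c_1,\ldots,c_j\in\ker\Pi_\lambda$. If $c_J\in\cU$ for every proper subset $J$, then $\Pi_\lambda(c_1\cdots c_j)\in\cU$.}

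Suppose first that $j\le N$. Let $\widehat F_i$ be the symmetric multilinear form of $F_{\lambda,i}$. A bracket with a constant field is a directional derivative. So for $b_1,\ldots,b_i\in\cU$ and $2\le i\le N$, the constant field $i!\,\widehat F_i(b_1,\ldots,b_i)$ lies in the Lie algebra. Its value lies in the eigenspace of $\lambda$, and hence in $\cU$.

Substitute $c=s_1c_1+\cdots+s_jc_j$ in \eqref{graphF}, and compare the coefficients of $s_1\cdots s_j$. On the right we get $j!\,\kappa_j\Pi_\lambda(c_1\cdots c_j)$. On the left we get a linear combination of the vectors $\widehat F_i(c_{J_1},\ldots,c_{J_i})$, where $J_1,\ldots,J_i$ is a partition of $\{1,\ldots,j\}$ into $i\ge2$ non-empty sets. These vectors lie in $\cU$. Since $\kappa_j\ne0$, the claim follows in this case.

Now suppose that $j>N$. The vectors $\one,\ c_1,\ c_1c_2,\ \ldots,\ c_1\cdots c_j$ are linearly dependent. So some $c_1\cdots c_i$ with $i\ge1$ is a linear combination of the preceding ones. Multiplying by $c_{i+1}\cdots c_j$ expresses $c_1\cdots c_j$ through vectors $c_J$ with $J$ proper. Thus the product lies in $\cU$, and so does its projection. This proves Claim 1.

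\smallskip
We now filter $\cW$. Let $\cW_1$ be the span of the vectors $\Pi_\mu\one$. For $w\ge2$, let $\cW_w$ be spanned by $\cW_{w-1}$ and by all vectors $\Pi_\mu(bb')$ with $b\in\cW_s$, $b'\in\cW_{w-s}$ and $1\le s<w$. These spaces contain $\one$, are invariant under every $\Pi_\mu$, and satisfy $\cW_s\cW_{s'}\subseteq\cW_{s+s'}$. By Proposition~\ref{wl}(a), their union is $\cW$.

A \emph{$\lambda$-monomial of weight at most $w$} is a product $c_1\cdots c_j$ with $j\ge0$, where
\[
c_i\in\cW_{w_i}\cap\ker\Pi_\lambda,\qquad w_i\ge1,\qquad w_1+\cdots+w_j\le w.
\]

\noindent
\emph{Claim 2. For each $\lambda$, every vector of $\cW_w$ is a linear combination of $\lambda$-monomials of weight at most $w$.}

We use induction on $w$. It is enough to consider a vector $\Pi_\mu h$, where $h=\one$ or $h=bb'$ as above. The vector $h$ lies in $\cW_w$. It is a combination of the required kind: $\one$ is the empty product, and for $bb'$ we apply the induction hypothesis to both factors. If $\mu\ne\lambda$, then $\Pi_\mu h$ is itself a $\lambda$-monomial with one factor. If $\mu=\lambda$, then $\Pi_\lambda h=h-(I-\Pi_\lambda)h$, and $(I-\Pi_\lambda)h$ is a $\lambda$-monomial with one factor. This proves Claim 2.

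\smallskip
Finally, we show by induction that $\cW_w\subseteq\cU$. This is known for $w=1$, so let $w\ge2$. Every $x\in\cW_w$ is the sum of the vectors $\Pi_\lambda x$. By Claim 2, it suffices to show that $\Pi_\lambda(c_1\cdots c_j)\in\cU$ for each $\lambda$-monomial of weight at most $w$. For $j=0$ this vector is $\Pi_\lambda\one$, and for $j=1$ it is $0$. For $j\ge2$, every $c_J$ with $J$ proper lies in $\cW_{w-1}\subseteq\cU$, so Claim 1 applies.
\end{proof}

This completes the proof of Lemma~\ref{key}, and with it the proof of Theorem~\ref{thm_main}.

\section{Graph-level targets}\label{sec:graph}

In this section we prove Theorem~\ref{thm_graph}. Let $G$ be the disjoint union of $G_1,\ldots,G_m$, so that $N\le mn$. If two of the graphs meet a common WL class, we may delete one of them, by consistency and Proposition~\ref{wl}(b). So assume that no two do. By the hypothesis of the theorem, at most one monochromatic regular graph of each degree remains.

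The WL test on any two of the graphs stabilizes within $2n$ iterations. Apply Proposition~\ref{separation} with $T=2n$, and then add a suitable multiple of $\one$, which costs nothing. We obtain a vector $c\in\R^V$ such that
\begin{equation}\label{good}
\text{its entries are non-zero, and no value occurs in two different graphs.}
\end{equation}
Moreover, $c$ is constant only on the monochromatic graphs. Let $\Theta$ be the unit ball around $(y_1,\ldots,y_m)$. By Lemma~\ref{exact}, it is enough to find a map of the stated cost that turns $c$ into a vector whose sum over $V_i$ is $\theta_i$, for every $i$.

We need two tools. For $S\subseteq V$, let $M^S_\delta$ multiply the coordinates outside $S$ by $\delta$. Let $g^S_\varepsilon$ apply $g_\varepsilon$ to the coordinates in $S$ and leave the others unchanged.

\begin{lemma}\label{poly}
Let $b\in\R^V$, and suppose that $\Tr_b$ has cost at most $K$. For every polynomial $P$ of degree at most $j$ with scalar coefficients, $\Tr_{P(b)}$ has cost at most $2j(K+1)$.
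\end{lemma}

\begin{lemma}\label{mask}
Suppose that $\inf|\ba'|=0$, and that $\Tr_{t\one_S}$ has cost at most $K$ for every real $t$. Then $M^S_\delta$ and its inverse have cost at most $2K+1$ for $0<\delta\le1$. Also, $g_\varepsilon^S$ has cost at most $4K+3$ for every nowhere-zero scalar $\varepsilon$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{poly}]
Let $P(z)=\sum_{i\le j}t_iz^i$. By splitting $P$ into two summands as before, it suffices to prove the bound $j(K+1)$ when $j=0$ or $t_j$ is nowhere zero. The case $j=0$ is clear. For $j\ge1$, put $\eta=\kappa_j\varepsilon^{j-1}/t_j$. The map
\[
x\mapsto\frac{g_\varepsilon(b+\eta x)}{\eta}=x+\sum_{i=1}^j\frac{t_j\kappa_i}{\kappa_j}\,\varepsilon^{i-j}\,b^i+O(\varepsilon)
\]
has cost at most $K+1$. The difference between $P(b)$ and the displayed sum is a polynomial in $b$ of degree at most $j-1$. If $j\ge2$, its coefficient of degree $j-1$ is nowhere zero for small $\varepsilon$. Add this difference using the induction hypothesis, and let $\varepsilon\to0$.
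\end{proof}

\begin{proof}[Proof of Lemma~\ref{mask}]
By the intermediate value theorem, there is $\zeta$ with $\ba'(\zeta)=\delta\ba'(\xi)$. Let $h$ be equal to $\xi$ on $S$ and to $\zeta$ elsewhere. Both $h$ and $\ba(h)$ are linear combinations of $\one$ and $\one_S$. Hence
\[
x\mapsto\frac{\ba(h+\eta x)-\ba(h)}{\eta\,\ba'(\xi)}
\]
has cost at most $2K+1$, and it tends to $M^S_\delta$ as $\eta\to0$. Exchanging the two values of $h$ gives $\delta(M^S_\delta)^{-1}$. Finally, $(M^S_\delta)^{-1}\circ g_\varepsilon\circ M^S_\delta\to g^S_\varepsilon$ as $\delta\to0$.
\end{proof}

\paragraph{Irregular graphs.}
Consider the vector $b=D^2-AD$, whose entries are $b_v=\sum_{u\sim v}(D_v-D_u)$, and put $S=\{v\mid b_v>0\}$. The set $S$ misses the regular graphs. In a connected irregular graph, some node of maximum degree has a neighbor of smaller degree, and so lies in $S$. A node of minimum degree does not lie in $S$. By connectivity, every irregular $G_i$ thus has an edge between $S$ and its complement.

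The translation by $D^2$ has cost $O(1)$, by Lemmas~\ref{linear} and~\ref{poly}. So does the translation by $-AD$, which is the limit of $x\mapsto(I+\delta A)(x-D/\delta)+D/\delta$. Hence $\Tr_b$ has cost $O(1)$. The entries of $b$ are integers in $[-n^2,n^2]$, so $\one_S$ is a polynomial in $b$ of degree at most $2n^2$. By Lemmas~\ref{poly} and~\ref{mask}, $M=M^S_\delta$ and $M^{-1}$ have cost $O(n^2)$.

Let $G_1,\ldots,G_k$ be the irregular graphs. For non-zero reals $\varepsilon_j$ and scalars $t_j$, the map
\[
M^{-1}\circ(I+\delta t_kA)\circ g_{\varepsilon_k}\circ\cdots\circ(I+\delta t_1A)\circ g_{\varepsilon_1}\circ M
\]
has cost at most $5k+O(n^2)$. Conjugate each of its factors by $M$, and let $\delta\to0$. The limit, which obeys the same bound on the cost, is
\begin{equation}\label{accumulate}
(I+t_kB)\circ g^S_{\varepsilon_k}\circ\cdots\circ(I+t_1B)\circ g^S_{\varepsilon_1}.
\end{equation}
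Here $B_{vu}=A_{vu}$ if $u\in S$ and $v\notin S$, and $B_{vu}=0$ otherwise. The map \eqref{accumulate} is the identity on the regular graphs.

Apply it to $c$. The coordinates in $S$ run through the values $c^{(0)}=c|_S$ and $c^{(j)}=g_{\varepsilon_j}(c^{(j-1)})$, independently of the $t_j$. For $u\in S$, let $e_u$ be the number of its neighbors outside $S$. For $i\le k$, the final sum over $V_i$ equals a constant plus
\[
\sum_{j=1}^kJ_{ij}t_j,\qquad\text{where } J_{ij}=\sum_{u\in S\cap V_i}e_u\,c^{(j)}_u.
\]

We choose $\varepsilon_1,\ldots,\varepsilon_k$ in turn, so that each $c^{(j)}$ satisfies \eqref{good} and the columns of $J$ are linearly independent. The first requirement holds for all small $\varepsilon_j$, because $g_{\varepsilon_j}$ fixes $0$ and is then strictly increasing on an interval containing $0$ and all the values. For the second, take a non-zero $\nu\in\R^k$ orthogonal to the first $j-1$ columns. Then $\sum_i\nu_iJ_{ij}$ is a linear combination of the numbers $g_{\varepsilon_j}(z)$, where $z$ runs over the distinct values of $c^{(j-1)}$. This combination is non-trivial, since no value occurs in two graphs and each irregular graph has a node with $e_u>0$. By Proposition~\ref{indep}, it is non-zero for small $\varepsilon_j\ne0$. So the new column is independent of the previous ones.

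Thus $J$ is invertible, and we can make the sums on the irregular graphs equal to any given scalars.

Suppose now that every regular graph is monochromatic, so that the regular graphs have distinct degrees. Follow \eqref{accumulate} by $\Tr_{P(D)}$, where $P$ has degree less than $n$ and makes the sum on each regular $G_i$ equal to $\theta_i$. By Lagrange interpolation, the coefficients of $P$ can be taken affine in $\theta$, and this step has cost $O(n)$. It shifts the sums on the irregular graphs by known scalars, which we compensate in the choice of the $t_j$. This proves the bound $O(m+n^2)$.

\paragraph{Regular graphs with labels.}
In a regular graph, degrees do not provide a splitting of the nodes. We use the mean and the variance of the features as our two registers instead.

\begin{lemma}\label{means}
Let $R$ be the union of the node sets of $m'$ of the graphs. Suppose that on each of them the projection $\Pi=\Pi_\lambda$ replaces a vector by its mean. Suppose also that the following maps have cost at most $K$: all polynomials in $A$, the translations $\Tr_{t\one_R}$ for scalars $t$, and the maps $g^R_\varepsilon$ for nowhere-zero scalars $\varepsilon$.

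Let $x^0\in\R^V$ have pairwise distinct means on these graphs, and be constant on at most one of them. Then some map of cost $O(m'K)$, equal to the identity outside $R$, turns $x^0$ into a vector whose sums on these graphs are any prescribed scalars.
\end{lemma}
\begin{proof}
On each graph in $R$, write $x=p\one+s$, where $s$ has mean $0$. Let $q$ be the mean of $s^2$. For $\Lambda=\Pi+\tau(I-\Pi)$, the map $\Lambda^{-1}\circ g^R_\varepsilon\circ\Lambda$ has cost at most $3K$, and is the identity outside $R$. We take two limits of it. Letting $\tau\to0$ gives
\[
H_\varepsilon\colon(p,s)\mapsto\bigl(g_\varepsilon(p),\ g'_\varepsilon(p)\,s\bigr).
\]
Letting $\tau\to\infty$ with $\varepsilon=t/(\kappa_2\tau^2)$, where $t$ is nowhere zero, gives $(p,s)\mapsto(p+tq,s)$. Indeed, in this case $g_\varepsilon(p\one+\tau s)=p\one+\tau s+ts^2+O(1/\tau)$.

For a polynomial $P$ with scalar coefficients, let $\Sigma_P$ act as $(p,s)\mapsto(p+P(q),s)$ on the graphs in $R$, and as the identity elsewhere. We claim that if $P$ has degree $2^l$ and a nowhere-zero leading coefficient, then $\Sigma_P$ has cost at most $(7\cdot2^l-3)K$. For $l=0$, combine the second limit with a translation.

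For the induction step, let $\cK=1-2q\frac{d}{dq}$. This operator multiplies $q^i$ by $1-2i\ne0$, so it is invertible on polynomials and preserves degrees. Solving for the coefficients from the top down, we can write
\[
\cK^{-1}P=\sigma Q^2+P_1,\qquad \deg P_1<\deg Q=2^{l-1},\qquad\sigma\in\{1,-1\}.
\]
The sign $\sigma$ is constant because $\Theta$ is connected. The coefficients of $Q$ and $P_1$ are scalars, and the leading coefficient of $Q$ is nowhere zero. For large $\omega$, put $\varepsilon=\sigma/(\kappa_2\omega^2)$. After $H_\varepsilon\circ\Sigma_{\omega Q}$, the vector $s$ has changed by $O(1/\omega)$, and the new mean and variance are
\[
\tilde p=p+\omega Q(q)+\sigma Q(q)^2+O(1/\omega),\qquad \tilde q=q+\frac{4\sigma qQ(q)}{\omega}+O(1/\omega^2).
\]
Consequently,
\[
\tilde p-\omega Q(\tilde q)\ \longrightarrow\ p+\sigma\bigl(Q^2-4qQQ'\bigr)(q)=p+\sigma\,\cK(Q^2)(q).
\]
So $\Sigma_{\cK P_1-\omega Q}\circ H_\varepsilon\circ\Sigma_{\omega Q}\to\Sigma_P$ as $\omega\to\infty$. The induction hypothesis applies to both outer factors, which proves the claim.

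Let $p_i$ and $q_i$ be the means and variances of $x^0$. The map $H_\varepsilon$ turns $q_i$ into $q_i(1+4\kappa_2\varepsilon p_i+O(\varepsilon^2))$. The $p_i$ are distinct and at most one $q_i$ is zero, so the variances become distinct for small $\varepsilon\ne0$. Now take $m'\le2^l<2m'$. By interpolation, there is a monic $P$ of degree $2^l$ such that $\Sigma_P$ produces the prescribed sums.
\end{proof}

To finish the proof of Theorem~\ref{thm_graph}, let $r$ be the degree of one of the regular graphs, and let $R$ be the union of all the $r$-regular ones. On a connected $r$-regular graph, $\Pi_r$ replaces a vector by its mean. We verify the assumptions on the cost in Lemma~\ref{means}, with $K=O(N^2)$.

Let $U$ be the set of all nodes of degree $r$. In the subgraph induced by $U$, all degrees are at most $r$. Its eigenspace for $r$ is therefore spanned by the indicators of its $r$-regular components, and these are exactly the graphs in $R$. The projection of $\one_U$ onto this eigenspace is $\one_R$. Hence $\one_R$ is a multiple of
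\[
\Bigl(\prod_\mu M^U_0(A-\mu I)\Bigr)M^U_0\,\one,
\]
where $\mu$ runs over the other eigenvalues of the induced subgraph. Each of the $O(N)$ matrices in this expression is a limit of invertible matrices $\Lambda$ such that $\Lambda$ and $\Lambda^{-1}$ have cost $O(N)$. For $A-\mu I$, this follows from Lemma~\ref{linear}. For $M^U_0$, it follows from Lemmas~\ref{poly} and~\ref{mask}, since $\one_U$ is a polynomial in $D$ of degree less than $N$. Start from $\Tr_{t\one}$, and use the identity $\Lambda\circ\Tr_h\circ\Lambda^{-1}=\Tr_{\Lambda h}$ once for each matrix. This shows that $\Tr_{t\one_R}$ has cost $O(N^2)$. By Lemma~\ref{mask}, so does $g_\varepsilon^R$.

By \eqref{good} and Proposition~\ref{indep}, for small $\varepsilon\ne0$ the vector $g^R_\varepsilon(c)$ has distinct means on the graphs in $R$. It is constant on at most one of them. So Lemma~\ref{means} makes the sums on these graphs equal to $\theta_i$, and leaves all other graphs unchanged. We do this for each $r$, and treat the irregular graphs by \eqref{accumulate}. All these maps act on each graph separately, so they do not interfere. The total cost is $O(mN^2+n^2)=O(m^3n^2)$, which proves Theorem~\ref{thm_graph}.

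\paragraph{Sharpness.}
On unlabeled graphs, the outputs of a one-dimensional MPNN with $T$ layers are analytic functions of $3T+3$ real parameters. Take $m$ connected unlabeled graphs, no two of which meet a common WL class. If $3T+3<m$, the target vectors that can be fitted form a set of measure zero in $\R^m$. So the bound $O(m+n^2)$ is optimal up to a constant factor for every such data set with $m\ge n^2$.

The restrictions on labels cannot be dropped from either theorem. Let $\ba$ be monotone, and consider the six monochromatic graphs $K_1$ and $K_2$ with labels $1,2,3$. On $K_j$ with label $i$, the output at a node is $h_j(\mathbf{e}(i))$ for some monotone function $h_j$. Ask for the node outputs $1,2,3$ on the three copies of $K_1$, and $2,1,3$ on the three copies of $K_2$. The first request puts $\mathbf{e}(2)$ strictly between $\mathbf{e}(1)$ and $\mathbf{e}(3)$. The second puts $\mathbf{e}(1)$ strictly between $\mathbf{e}(2)$ and $\mathbf{e}(3)$. So no one-dimensional MPNN fits these node targets, or the corresponding graph targets.

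\paragraph{Removing the biases.}
Both theorems apply to $\ba=\exp$. For this function a bias only multiplies the features by a positive number, which can be absorbed into the next weights. For the logistic function $\sigma$ we have $\sigma(-4z/\omega)=\frac12-z/\omega+O(\omega^{-3})$. Therefore
\[
e^{\omega/2}\,\sigma\bigl(-\omega\,\sigma(-4z/\omega)\bigr)\longrightarrow e^z\qquad(\omega\to\infty),
\]
uniformly on bounded sets. The factor $e^{\omega/2}$ can again be absorbed into the next weights. In the proof of Lemma~\ref{exact}, before applying Brouwer's theorem, replace every exponential layer of the whole network by two logistic layers in this way. For large $\omega$ the error stays below $1$ on $\Theta$. So both theorems hold for logistic layers without bias.

\section{Higher-order MPNN and WL tests}\label{sec:higher}

Fix $k\ge2$. For a tuple $\mathbf{v}\in V^k$, let $N_i(\mathbf{v})$ be the set of tuples that agree with $\mathbf{v}$ outside the coordinate $i$. The $k$-order non-folklore WL test first labels each tuple by its isomorphism type, that is, by the equalities and adjacencies among its entries. It then repeatedly appends to the label of $\mathbf{v}$ the multisets of labels on $N_1(\mathbf{v}),\ldots,N_k(\mathbf{v})$. A layer of a one-dimensional $k$-order MPNN has the form
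\[
x\mapsto\ba\Bigl(\alpha x+\sum_{i=1}^k\beta_iA_ix+b\one\Bigr),\qquad (A_ix)(\mathbf{v})=\sum_{\mathbf{u}\in N_i(\mathbf{v})}x(\mathbf{u}).
\]
The output is the sum, over all tuples, of an affine function of the last feature. By~\cite[Theorem 5.1 and its proof]{bravo}, if the test distinguishes two $n$-node graphs after $T$ iterations, then some such network with $T$ layers gives them different sums of features.

\begin{theorem}\label{thm_higher}
Let $\ba$ be analytic and non-polynomial. Let $G_1,\ldots,G_m$ be graphs on $n\ge2$ nodes that are pairwise distinguished by the $k$-order non-folklore WL test. Then any real targets $y_1,\ldots,y_m$ are fitted exactly by a one-dimensional $k$-order MPNN with activation function $\ba$ and $O(n^k+km)$ layers.
\end{theorem}
\begin{proof}
The test distinguishes every pair after $T=2n^k$ iterations. So for each pair, the difference between the sums of features after $T$ layers is a non-zero analytic function of the weights and the label encoding. The variance of the features on each graph is also a non-zero analytic function. Indeed, constant and non-constant tuples have different initial labels, and layers of the form $x\mapsto\ba(\xi\one+\varepsilon x)$ with small $\varepsilon\ne0$ keep their features apart. Choose parameters at which none of these finitely many functions vanishes. The resulting feature vector $x^0$ has distinct means on the graphs, and is constant on none of them.

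In the remaining layers we take $\beta_1=\cdots=\beta_k$. They are then ordinary layers for the matrix $A=A_1+\cdots+A_k$ on the disjoint union of the sets of tuples. Lemmas~\ref{exact}, \ref{linear} and~\ref{means} remain valid, since their proofs use only that $A$ is symmetric and acts on each graph separately. The matrices $A_i/n$ are commuting orthogonal projections. So the eigenvalues of $A$ lie in $\{0,n,\ldots,kn\}$, and $\Pi_{kn}$ replaces a vector by its mean on each graph. Thus Lemma~\ref{means} applies to the set $R$ of all tuples, with $K=O(k)$. Lemma~\ref{exact} finishes the proof.
\end{proof}

\section{Conclusion and future work}

We have shown that on finite collections of unlabeled graphs, polynomial depth replaces dimension completely. For targets attached to graphs this extends to node labels, and the only obstruction comes from monochromatic regular graphs of equal degree. This confirms the suggestion of~\cite{bravo} that low dimension does not by itself prevent fitting, and it locates the exception.

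Our theorems concern exact real arithmetic. The constructions use weights of very different magnitudes, and we prove no bound on the precision that they need. Even separation by smooth MPNNs can be numerically fragile~\cite{davidson}. We also make no claim that gradient descent finds these weights. Two questions remain on the side of expressive power. Counting parameters shows that Theorem~\ref{thm_main} needs $\Omega(N)$ layers in the worst case; is linear depth enough? And for which labeled graphs can every node target in $\cW$ be fitted in dimension one?

\end{document}
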